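# THE INERTIA NEEDED FOR HAMMERSTEIN EQUATIONS WITH ANALYTIC DIFFERENTIAL OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the coupled inertial Mann-type algorithm for $u+KFu=0$ when $F$ and $K$ are monotone differential operators in $L^2$ and all data are real-analytic. First, let $F$ and $K$ be affine and of order at most two, with first-order terms dominated by the principal parts. Suppose that the step sizes are nonincreasing and that $(n+1)(1-\beta_n)$ is nondecreasing, where $\beta_n\in[0,1)$ is the inertial parameter. On a torus of dimension at least three, the other parameters can be chosen to give strong convergence for every solvable equation if and only if
$$\lim_{n\to\infty} n(1-\beta_n)>1\qquad\text{and}\qquad\sum_{n}\frac1{n^2(1-\beta_n)}=\infty .$$
Next, using this recursion as an inner loop, we construct an explicit algorithm for nonlinear monotone analytic operators of arbitrary order and growth. It converges strongly whenever a solution exists in a suitable Sobolev-type space. It applies $F$, $K$ and one auxiliary second-order operator, and inverts none of them.

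*Key words and phrases.* Monotone maps, Hammerstein equations, differential operators, inertia, strong convergence.

*2020 Mathematics Subject Classification.* Primary: 47J25, 47H30. Secondary: 47H05, 65J15.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. A map $F:D(F)\subset\mathcal H\to\mathcal H$ is *monotone* if $\langle Fu-Fv,u-v\rangle\ge0$ on $D(F)$. It is *maximal monotone* if, in addition, $R(I+F)=\mathcal H$. Two monotone maps $F$ and $K$ give rise to the *Hammerstein equation*
$$u+KFu=0. \tag{1.1}$$
Chidume and Zegeye [10] approximated its solutions through the zeros $(u,Fu)$ of the monotone map
$$A(u,v)=(Fu-v,\;Kv+u). \tag{1.2}$$
Their theorem requires bounded maps, and that of Ofoedu and Onyi [15] requires Lipschitz maps.

Recently, Nnakwe, Izuchukwu and Ifebude [14] added an inertial term, in the tradition of Polyak [16] and Nesterov [13], to this coupled form of Bruck's regularized iteration [7]:
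$$\begin{cases}
y_n=u_n+\beta_n(u_n-u_{n-1}),\qquad z_n=v_n+\beta_n(v_n-v_{n-1}),\\
u_{n+1}=(1-\xi_n\theta_n)y_n-\xi_n(Fy_n-z_n),\\
v_{n+1}=(1-\xi_n\theta_n)z_n-\xi_n(Kz_n+y_n),\qquad n\ge1.
\end{cases}\tag{1.3}$$
They state a strong convergence theorem with $\beta_n\to0$ and $D(F)=D(K)=\mathcal H$. Their work raises two questions. One is how to include differential operators, which the earlier theorems miss [14, Remark 1.1]. The other is what the inertial term contributes, which they examine numerically.

*Remark 1.1.* A monotone map defined on all of $\mathcal H$ is locally bounded [17]. Hence the hypotheses of [14] still exclude $-\Delta$ in $L^2$. For this operator, every step of (1.3) takes two more derivatives of the data.

Some equations with unbounded operators are known to be solvable by repeated application of the operator. Babin [2, 4] expressed the solutions of linear first-order systems and second-order elliptic equations with analytic data through iterates of the operator. In [3] he treated a class of nonlinear operators by conjugating them analytically to linear ones. Caruso and Michelangeli [8, 9] proved the following.

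**Theorem 1.1** ([9, Theorem 3.1]). *Let $T$ be nonnegative and self-adjoint, and let $b\in R(T)$ be a quasi-analytic vector of $T$. Then the conjugate gradient iterates, started at zero, converge strongly to the solution of $Tw=b$ of least norm.*

These results do not apply to (1.3), whose parameters are fixed in advance and whose operator (1.2) is not symmetric. Nor do they cover general nonlinear monotone maps.

In this paper we show that the two questions of [14] are linked. Theorem 3.2 gives the criterion stated in the abstract, under the restrictions listed there. For affine second-order equations with analytic data, Algorithm (1.3) converges with inertia of Nesterov's size $1-\alpha/n$, $\alpha>1$, and with parameters that do not depend on the equation. If the inertia stays away from $1$, no nonincreasing step sizes achieve this.

Theorem 3.3 treats nonlinear analytic operators of any order by a nested algorithm, provided that a sufficiently regular solution exists. The operators need not be Lipschitz, bounded, strongly monotone or gradients. The outer loop combines elliptic regularization, as in Browder and Ton [6], with normalized steps and the quasi-boundedness property emphasized in [14]. We do not use the convergence theorem of [14].

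## 2. Preliminaries

Let $\Omega$ be the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ or the closure of a bounded smooth domain in $\mathbb R^d$, with normalized Lebesgue measure. We write $\mathcal A$ for the real-analytic functions on $\Omega$ (on a neighbourhood of $\Omega$ in the second case). The letters $c,C$ denote positive constants that may change.

**Definition 2.1.** An affine map is *admissible* if it is monotone on $C^\infty(\Omega)\subset L^2(\Omega)$ and has the form
$$Fu=-\operatorname{div}(a\nabla u)+b\cdot\nabla u+c_0u+\int_\Omega G(\cdot,y)u(y)\,dy+f .$$
Here $a,b,c_0,G,f$ are real-analytic, the matrix $a$ is symmetric, and $(b\cdot\eta)^2\le C\,a\eta\cdot\eta$ for all $\eta\in\mathbb R^d$. If $\Omega$ has a boundary with normal $\nu$, we also require $a\nu=0$ there.

This class contains the monotone analytic second-order elliptic operators on $\mathbb T^d$, as well as the monotone analytic integral and multiplication operators.

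**Definition 2.2.** A linear maximal monotone operator $T$ is *of class* $(\Pi)$ if, for some $\kappa>0$, the numerical range of its complexification lies in the convex set
$$\Pi=\{\zeta\in\mathbb C:\operatorname{Re}\zeta\ge0,\ (\operatorname{Im}\zeta)^2\le\kappa(1+\operatorname{Re}\zeta)\}.$$
A vector $x\in\bigcap_mD(T^m)$ is *semi-analytic* [18] if $\|T^mx\|\le R^{m+1}(2m)!$ for some $R$ and all $m\geq 0$.

The semi-analytic vectors form a $T$-invariant linear space $\mathcal S(T)$. By the binomial formula, $\mathcal S(T)=\mathcal S(\lambda I+T)$ for every real $\lambda$.

**Lemma 2.1** ([19]). *Let $e_n\ge0$ satisfy $e_{n+1}\le(1-\sigma_n)e_n+\sigma_nb_n$, where $\sigma_n\in[0,1]$, $\sum\sigma_n=\infty$ and $b_n\to0$. Then $e_n\to0$.*

**Lemma 2.2** ([20], [5]). *Let $E$ be a real Hilbert space.*

(a) *Let $A:E\to E^*$ be continuous and monotone. Then $A^{-1}(0)$ is closed and convex, and $x_n\rightharpoonup x$, $Ax_n\to0$ imply $Ax=0$. If $A$ is strongly monotone, it is bijective.*

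(b) *Let $B:E\to E^*$ be linear, bounded and coercive, and let $Z\subset E$ be nonempty, closed and convex. Then exactly one $w^*\in Z$ satisfies $\langle Bw^*,w-w^*\rangle\ge0$ for all $w\in Z$.*

**Lemma 2.3.** *Let $T$ be of class $(\Pi)$ and $x\in\bigcap_mD(T^m)$. If $P,\Phi$ are polynomials and $\Phi$ has no zero in $\Pi$, then*
$$\|P(T)x\|\le(1+\sqrt2)\,\sup_\Pi|P/\Phi|\;\|\Phi(T)x\| .$$

*Proof.* Choose $N$ larger than both degrees, and let $T_N$ be the compression of $T$ to the complex span of $x,Tx,\dots,T^Nx$. Its numerical range lies in $\Pi$, and $P(T_N)x=P(T)x$, $\Phi(T_N)x=\Phi(T)x$. The theorem of Crouzeix and Palencia [11] states that $\|f(T_N)\|\le(1+\sqrt2)\sup|f|$ for $f$ holomorphic near the numerical range, the supremum being taken over that range. Take $f=P/\Phi$. □

**Lemma 2.4.** *The linear part of an admissible map has a Friedrichs extension of class $(\Pi)$, for which every function in $\mathcal A$ is semi-analytic. If $F,K$ are admissible and are extended in this way, then the linear part $T$ of (1.2) is of class $(\Pi)$, and $\mathcal A^2\subset\mathcal S(T)$.*

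*Proof.* Let $S$ be the linear part. For a smooth complex function $u$ with $\|u\|=1$, put $q=\int a\nabla u\cdot\nabla\bar u\ge0$. Integration by parts gives $|\langle Su,u\rangle-q|\le C(1+\sqrt q)$. Together with monotonicity, this places $\langle Su,u\rangle$ in a set $\Pi$.

Thus $S$ is sectorial. Its Friedrichs extension is m-sectorial with numerical range in $\Pi$ [12, Chapter VI, §2], and so is maximal monotone. The operator $T$ is a direct sum of two such operators plus a bounded skew operator. Hence it is of class $(\Pi)$, with a larger $\kappa$.

Let $\|D^jw\|_\infty$ be the largest supremum norm of a derivative of order $j$. For $R\ge1$ and integers $s\ge0$, set
$$|w|_s=\sup_{j\ge0}\frac{\|D^jw\|_\infty}{R^{j+s}(j+s)!}.$$
Given an analytic $w$, choose $R$ so large that $|w|_0<\infty$ and the derivatives of order $j$ of all coefficients and kernels are at most $C(R/2)^jj!$.

Leibniz' rule and the inequality $\binom ji\,i!\,(j-i+s)!\le(j+s)!$ show that multiplication by a coefficient is bounded for $|\cdot|_s$, uniformly in $s$. The same holds for the integral operators, since $j!\,s!\le(j+s)!$. Also $|\partial_iw|_{s+1}\le|w|_s$ and $|w|_{s+1}\le|w|_s$. Therefore $|Tw|_{s+2}\le C|w|_s$, and by iteration $\|T^mw\|\le C^mR^{2m}(2m)!\,|w|_0$. The argument for $S$ is identical. □

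From now on, admissible maps carry these extensions. For $\{\beta_n\}\subset[0,1)$, put
$$\alpha_n=(n+1)(1-\beta_n),\qquad \Gamma_n=1+\sum_{l>n}\beta_{n+1}\cdots\beta_l,\qquad\gamma_n=\frac{\Gamma_n}{n+1}.$$
The sequence $\Gamma_n$ appears in the work of Attouch and Cabot [1]. It satisfies
$$\Gamma_n=1+\beta_{n+1}\Gamma_{n+1}.\tag{2.1}$$

**Lemma 2.5.** *Let $\{\alpha_n\}$ be nondecreasing with $\lim\alpha_n>1$. Then $\{\gamma_n\}$ is finite and nonincreasing, and the series $\sum\gamma_n/(n+1)$ and $\sum 1/(n^2(1-\beta_n))$ converge or diverge together.*

*Proof.* If $\alpha_{n+1}>1$, the numbers $G_j=(j+1)/(\alpha_{n+1}-1)$ satisfy $G_j\ge1+\beta_{j+1}G_{j+1}$ for $j\ge n$. Iteration gives
$$\gamma_n\le1/(\alpha_{n+1}-1).\tag{2.2}$$
By (2.1), all $\gamma_n$ are finite, and
$$(n+1)(\gamma_n-\gamma_{n+1})=1-(\alpha_{n+1}-1)\gamma_{n+1}\ge0 .$$
For large $n$ this identity yields
$$\frac1{(n+1)\alpha_{n+1}}\le\gamma_n-\gamma_{n+1}+\frac{\gamma_{n+1}}{n+1}.$$
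This inequality and (2.2) prove the assertion about the series. □

The next lemma controls one inertial step without any upper bound on the step size. For $\rho\ge0$, define a norm on $\mathbb C^2$ by
$$N_\rho(x,p)^2=|x+p|^2+|p|^2+2\rho|x|^2 .$$

**Lemma 2.6.** *Let $h\in(0,1]$ and $\mu\in\mathbb C$, with $\rho=\operatorname{Re}\mu>0$ and $16(\operatorname{Im}\mu)^2\le\rho$. Let $0<m\le\min\{\rho,1\}$. If*
$$y=x+hp,\qquad x^+=y-h^2\mu y,\qquad p^+=(1-h)(p-h\mu y),$$
*then*
$$N_\rho(x^+,p^+)\le\Big(1-\frac{hm}{24}\Big)(1+4h^2\rho)^2N_\rho(x,p).$$

*Proof.* Write $E=N_\rho(x,p)^2$, $E^+=N_\rho(x^+,p^+)^2$ and $s=h^2\rho$. We have
$$x+p=y+(1-h)p,\qquad x^++p^+=x+p-h\mu y,\qquad |y|^2\le|x|^2+2h\operatorname{Re}(y\bar p).$$
Expanding the three squares in $E^+$, we obtain
$$E^+-E\le-2h\rho|y|^2-h|p|^2+2h\operatorname{Re}\Big[\big(2\rho-(1-h)(2-h)\mu\big)y\bar p\Big]+2h^2(1+s)|\mu y|^2 .$$
Since $|y|^2\le2E$ and $|p|^2\le E$, the third term is at most
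$$(6s+h\sqrt\rho)|y||p|\le9sE+\tfrac h2(\rho|y|^2+|p|^2).$$
Since $|\mu|^2\le\rho(1+\rho)$ and $(1+\rho)|y|^2\le2(1+s)E$, the fourth term is at most $4s(1+s)^2E$. Finally, $E\le(2+4\rho)|y|^2+(3+4s)|p|^2$, so that
$$mE\le6(\rho|y|^2+|p|^2)+4sE .$$
Combining these estimates gives
$$E^+\le\Big(1-\frac{hm}{12}+14s(1+s)^2\Big)E\le\Big(1-\frac{hm}{12}\Big)(1+4s)^4E .$$
Take square roots. □

## 3. Main Results

Throughout this section, $\{\beta_n\}\subset[0,1)$ and the sequence $\alpha_n=(n+1)(1-\beta_n)$ is nondecreasing. We consider the following conditions:

(i) $\displaystyle\lim_{n\to\infty}n(1-\beta_n)>1$, where the limit may be infinite;

(ii) $\displaystyle\sum_{n=1}^\infty\frac1{n^2(1-\beta_n)}=\infty$.

When they hold, we choose
$$t_n=1+\sum_{j=1}^{n-1}\frac{\gamma_j}{j+1},\qquad\theta_n=t_n^{-1/4},\qquad\xi_n=\frac{\theta_n^2}{(n+1)^2}.\tag{3.1}$$
By Lemma 2.5, $\theta_n$ and $\xi_n$ decrease to zero. The simplest instance, in which $\gamma_n=1$, is
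$$\beta_n=\frac{n-1}{n+1},\qquad\theta_n=\Big(1+\frac12+\dots+\frac1n\Big)^{-1/4},\qquad\xi_n=\frac{\theta_n^2}{(n+1)^2}.\tag{3.2}$$
These step sizes are summable, unlike those of [14]. We begin with an abstract theorem.

**Theorem 3.1.** *Assume* (i), (ii) *and* (3.1). *Let $T$ be of class $(\Pi)$, and let $b,w_0,w_1\in\mathcal S(T)$ with $b\in R(T)$. Define*
$$\hat w_n=w_n+\beta_n(w_n-w_{n-1}),\qquad w_{n+1}=(1-\xi_n\theta_n)\hat w_n-\xi_n(T\hat w_n-b).\tag{3.3}$$
*Then $\|T^j(w_n-w^*)\|\to0$ for every $j\ge0$, where $w^*$ is the solution of $Tw=b$ of least norm.*

*Proof.* We proceed in three steps.

**Step 1.** We estimate the corresponding scalar recursion. Given $x_0,x_1,\tau\in\{0,1\}$, define polynomials $x_n(\zeta)$ by (3.3), with $\zeta$ in place of $T$ and $\tau\zeta$ in place of $b$. For $\zeta\in\Pi$, set
$$c_n=\frac{\tau\zeta}{\zeta+\theta_n},\qquad h_n=\frac1{\Gamma_n},\qquad p_n=\beta_n\Gamma_n(x_n-x_{n-1}),$$
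$$\varepsilon_n=\xi_n\Gamma_n^2=\theta_n^2\gamma_n^2,\qquad\mu_n=\varepsilon_n(\zeta+\theta_n),\qquad\rho_n=\operatorname{Re}\mu_n .$$
By (2.1), the passage from $(x_n-c_n,p_n)$ to $(x_{n+1}-c_n,p_{n+1})$ is the step of Lemma 2.6 with $h=h_n$ and $\mu=\mu_n$. Since $\theta_n\le1$,
$$(\operatorname{Im}\mu_n)^2\le\kappa\varepsilon_n^2(1+\operatorname{Re}\zeta)\le\kappa\theta_n\gamma_n^2\rho_n .$$
Hence Lemma 2.6 applies with $m=\varepsilon_n\theta_n$ for all $n\ge n_0$, where $n_0$ does not depend on $\zeta$. Put
$$\sigma_n=\frac{h_n\varepsilon_n\theta_n}{24}=\frac{t_{n+1}-t_n}{24\,t_n^{3/4}} .$$
Since $t_n\to\infty$, we have $\sum\sigma_n=\infty$.

Next, $|c_{n+1}-c_n|\le(\theta_n-\theta_{n+1})/(\operatorname{Re}\zeta+\theta_n)$, and the function $s\mapsto\sqrt{1+2\varepsilon_ns}/s$ is decreasing. For $n\ge n_0$ it follows that
$$N_{\rho_n}(c_{n+1}-c_n,0)\le2\,\frac{\theta_n-\theta_{n+1}}{\theta_n}\le\frac{t_{n+1}-t_n}{2t_n}=12\theta_n\sigma_n .$$
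The sequence $\rho_n$ is nonincreasing by Lemma 2.5, and $1+4h_n^2\rho_n\le|1+4\xi_n(1+\zeta)|$. Thus $M_n=N_{\rho_n}(x_n-c_n,p_n)$ satisfies
$$M_{n+1}\le(1-\sigma_n)\,|1+4\xi_n(1+\zeta)|^2M_n+12\theta_n\sigma_n .$$

Define
$$\Phi_n(\zeta)=(1+\zeta)^{n_0}\prod_{j=1}^{n-1}\big(1+4\xi_j(1+\zeta)\big)^2,\qquad e_n=\sup_\Pi\frac{M_n}{|\Phi_n|}.$$
We have $|\Phi_n|\ge1$ on $\Pi$. Also $e_{n_0}<\infty$, because $x_{n_0}$ and $p_{n_0}$ have degree less than $n_0$. Therefore $e_{n+1}\le(1-\sigma_n)e_n+12\theta_n\sigma_n$, and Lemma 2.1 gives
$$|x_n-c_n|\le\sqrt2\,e_n|\Phi_n|\ \text{ on }\Pi,\qquad e_n\to0.\tag{3.4}$$

**Step 2.** We show that $\sup_n\|\Phi_n(T)x\|<\infty$ for $x\in\mathcal S(T)$. Choose $R$ with $\|(I+T)^mx\|\le R^{m+1}(2m)!$, and then $\delta>0$ with $4\delta^2R<1$. Since $j^2\xi_j\to0$, there is $J$ such that $4\xi_j\le\delta^2/(\pi j)^2$ for $j>J$. For all $j$ we have $4\xi_j\le1$.

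Regard $\Phi_n$ as a polynomial in $s=1+\zeta$. Its coefficients are nonnegative. By Euler's product for $\sinh$, they are bounded by those of
$$s^{n_0}(1+s)^{2J}\Big(\frac{\sinh\delta\sqrt s}{\delta\sqrt s}\Big)^2,$$
and hence by those of $s^{n_0}(1+s)^{2J}\cosh(2\delta\sqrt s)$. Consequently,
$$\|\Phi_n(T)x\|\le\sum_{i=0}^{2J}\binom{2J}{i}\sum_{m\ge0}\frac{(2\delta)^{2m}}{(2m)!}\,\|(I+T)^{m+i+n_0}x\|<\infty,$$
and this bound does not depend on $n$.

**Step 3.** We return to the operator. Let $x\in\mathcal S(T)$. Apply Lemma 2.3 to the vector $(T+\theta_nI)^{-1}x$, with $P=(\zeta+\theta_n)x_n-\tau\zeta$ and $\Phi=(\zeta+\theta_n)\Phi_n$. By (3.4) and Step 2,
$$\|x_n(T)x-\tau\,T(T+\theta_nI)^{-1}x\|\le4e_n\|\Phi_n(T)x\|\to0.\tag{3.5}$$
Since $Tw^*=b$, we have $w^*\in\mathcal S(T)$. By linearity,
$$w_n=P_n(T)w_0+Q_n(T)w_1+R_n(T)w^*,$$
where $P_n,Q_n,R_n$ correspond to $(x_0,x_1,\tau)=(1,0,0)$, $(0,1,0)$ and $(0,0,1)$.

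A linear maximal monotone operator satisfies $\ker T=\ker T^*$, so $w^*\in(\ker T)^\perp=\overline{R(T)}$. Moreover, $T(T+\theta I)^{-1}x\to x$ as $\theta\downarrow0$ for every $x\in\overline{R(T)}$. Applying (3.5) to $T^jw_0$, $T^jw_1$ and $T^jw^*$ completes the proof. □

We now determine which inertial sequences make Algorithm (1.3) work.

**Theorem 3.2.** *Let $\{\beta_n\}\subset[0,1)$, with $(n+1)(1-\beta_n)$ nondecreasing.*

(a) *Assume* (i) *and* (ii), *and choose the parameters* (3.1). *Let $F,K$ be admissible, and suppose that* (1.1) *has a solution. Then, for all $u_0,u_1,v_0,v_1\in\mathcal A$, the sequence $(u_n,v_n)$ given by* (1.3) *converges strongly in $L^2\times L^2$ to the solution pair $(u^*,Fu^*)$ of least norm.*

(b) *Conversely, let $\Omega=\mathbb T^d$ with $d\ge3$. Let $\{\xi_n\}$ be positive and nonincreasing, and let $\{\theta_n\}\subset[0,1]$. Suppose that $u_n$ converges, at least weakly, to a solution for every solvable admissible equation and all starting points in $\mathcal A$. Then* (i) *and* (ii) *hold.*

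*Proof.* Write (1.2) as $Aw=Tw-b$. Then (1.3) is (3.3), so (a) follows from Lemma 2.4 and Theorem 3.1.

For (b), take $Fu=-\Delta u-g_1$ and $Kv=-\Delta v-g_2$ with $g_1,g_2\in\mathcal A$. Put $w=u+iv$ and $g=g_1+ig_2$. Then (1.3) becomes (3.3) with $T=i-\Delta$ and $b=g$. Multiplying $g,w_0,w_1$ by $-i$ makes $v_n$ the first component. The hypothesis therefore implies that $w_n\rightharpoonup(i-\Delta)^{-1}g$.

**Step 1.** We show that $\xi_n=O(n^{-2})$. Take
$$w_0=w_1=0,\qquad g(x)=\sum_{\ell\in\mathbb Z^d}e^{-|\ell|}e^{i\ell\cdot x}.\tag{3.6}$$
Then $w_n=q_n(T)g$, where the polynomials $q_n(\zeta)$ satisfy (3.3) with $T=\zeta$, $b=1$ and $q_0=q_1=0$. Taking Fourier coefficients gives
$$|q_n(|\ell|^2+i)|\le e^{|\ell|}\|w_n\|,\qquad q_n(|\ell|^2+i)\to\frac1{|\ell|^2+i}.\tag{3.7}$$

The polynomial $t\mapsto q_{n+2}(t^2+i)$ has degree $2n$, and its leading coefficient has modulus $\xi_1\prod_{j=2}^{n+1}\xi_j(1+\beta_j)$. Its finite difference of order $2n$ on the nodes $-n,\dots,n$ equals $(2n)!$ times the leading coefficient. By (3.7),
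$$(2n)!\,\xi_1\cdots\xi_{n+1}\le(4e)^n\|w_{n+2}\|.\tag{3.8}$$
The sequence $\{w_n\}$ is bounded and $\{\xi_n\}$ is nonincreasing. Hence $\xi_{n+1}^{\,n+1}\le C(4e)^n/(2n)!$, and Stirling's formula proves the claim.

**Step 2.** We prove (i). Suppose that it fails. Then $\alpha_n\le1$, that is, $\beta_n\ge n/(n+1)$, for all $n$. Take $g=0$ and constant starting points. The recursion becomes
$$x_{n+1}=\big(1-\xi_n(i+\theta_n)\big)\big(x_n+\beta_n(x_n-x_{n-1})\big),$$
and all its complex solutions tend to zero. For two solutions with independent initial values, put $W_n=x_{n+1}\tilde x_n-x_n\tilde x_{n+1}$. Then
$$W_n=\beta_n\big(1-\xi_n(i+\theta_n)\big)W_{n-1}.$$
No factor vanishes and $\sum\xi_n<\infty$, so $|W_n|\ge c/(n+1)$.

On the other hand, $\delta_n=x_{n+1}-x_n$ satisfies $\delta_n=\beta_n\delta_{n-1}+O(n^{-2})$. For $n\le l<2n$ this gives $\delta_l=\beta_{n+1}\cdots\beta_l\,\delta_n+O(1/n)$, where the product is at least $1/2$. Summation over $l$ yields
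$$\tfrac n2|\delta_n|\le|x_{2n}-x_n|+O(1).$$
So $\delta_n=O(1/n)$, and likewise $\tilde\delta_n=O(1/n)$. Therefore $W_n=\delta_n\tilde x_n-x_n\tilde\delta_n=o(1/n)$, a contradiction.

**Step 3.** We prove (ii). Suppose that it fails. By Step 1 and Lemma 2.5, $\sum\Gamma_n\xi_n<\infty$. For $\zeta\in\mathbb C$, put
$$U_n=1+|q_n|+\beta_n\Gamma_n|q_n-q_{n-1}| .$$
By (2.1) and the recursion for $q_n$,
$$U_{n+1}\le1+|q_n|+\Gamma_n|q_{n+1}-q_n|\le\big(1+\Gamma_n\xi_n(1+|\zeta|)\big)U_n .$$
Thus, uniformly in $n$,
$$|q_n(\zeta)|\le\prod_{j\ge1}\big(1+\Gamma_j\xi_j(1+|\zeta|)\big)=e^{o(|\zeta|)}\qquad(|\zeta|\to\infty).$$
By Montel's theorem, a subsequence converges to an entire function $q$ with the same bound. The function $1-\zeta q(\zeta)$ equals $1$ at the origin. By Jensen's formula, it has $o(r)$ zeros in $|\zeta|\le r$.

However, (3.7) shows that it vanishes at every point $|\ell|^2+i$. Every positive integer congruent to $1$ modulo $4$ is a sum of three squares, so there are at least $cr$ such points for large $r$. This contradiction proves (ii). □

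*Remark 3.1.* If $\sup\beta_n<1$, then $\Gamma_n$ is bounded, and Steps 1 and 3 apply without any monotonicity of $\alpha_n$. In that case (1.3) fails on the single problem (3.6), for every nonincreasing positive $\{\xi_n\}$ and every $\{\theta_n\}\subset[0,1]$.

We turn to nonlinear equations. Fix a linear admissible operator $L$, an integer $k\ge1$ and a number $\lambda>0$. Put $B=(\lambda I+L)^k$, and assume that
$$\|x\|^2\le C\langle Bx,x\rangle,\qquad\langle Bx,y\rangle^2\le C\langle Bx,x\rangle\langle By,y\rangle\qquad(x,y\in\mathcal A).\tag{3.9}$$
Let $V$ be the completion of $\mathcal A$ for the inner product
$$(x,y)_V=\tfrac12\big(\langle Bx,y\rangle+\langle By,x\rangle\big).$$
The form of a sectorial operator is closable [12], so $V\subset L^2\subset V^*$. We let $B$ act componentwise on $\mathcal V=V\times V$. It extends to an isomorphism $\mathcal V\to\mathcal V^*$ with $\|x\|_V\le\|Bx\|_*\le C\|x\|_V$.

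*Remark 3.2.* Condition (3.9) holds whenever $L$ is symmetric. If $L$ is uniformly elliptic on $\mathbb T^d$, symmetric or not, it holds for large $\lambda$, and then $V=H^k$. To see this, expand $B$ by the binomial formula and use Gårding's inequality $\langle L^jx,x\rangle\ge c\|x\|_{H^j}^2-C\|x\|^2$. In particular, one may take $L=-\Delta$, or the linear part of $F$ at zero when that part is an admissible elliptic operator.

**Inner loop.** Fix parameters as in Theorem 3.1, for instance (3.2), and put $T=\lambda I+L$. Given $r\in\mathcal A^2$ and $\epsilon>0$, set $r^{(0)}=r$. For $i=1,\dots,k$, run (3.3) from zero with $b=r^{(i-1)}$. Let $r^{(i)}$ be the first iterate satisfying
$$\|T^ir^{(i)}-T^{i-1}r^{(i-1)}\|\le\epsilon/k .$$
Each run ends, by Lemma 2.4 and Theorem 3.1. The output $\mathcal I(r,\epsilon)=r^{(k)}$ lies in $\mathcal A^2$, and telescoping gives
$$\|B\,\mathcal I(r,\epsilon)-r\|\le\epsilon.\tag{3.10}$$

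**Outer loop.** Let $A$ be given by (1.2), and choose $w^0\in\mathcal A^2$. At stage $m\ge1$, set $x_1=w^{m-1}$ and compute, for $j=1,2,\dots$,
$$\begin{cases}
r_j=Ax_j+\dfrac1mBx_j,\qquad p_j=\mathcal I\Big(r_j,\dfrac1{jm^2}\Big),\\[2mm]
q_j=\sum_i\langle r_j,e_i\rangle e_i,\qquad x_{j+1}=x_j-\dfrac{q_j}{j(1+\|p_j\|_V)}.
\end{cases}\tag{3.11}$$
Here $\{e_i\}$ is a $V$-orthonormal basis of $E_j=\operatorname{span}\{x_1,p_1,\dots,p_j\}$, obtained by the Gram–Schmidt process. As soon as $\|p_j\|_V\le m^{-2}$, the stage ends with $w^m=x_j$. If $L$ is symmetric, one may take $q_j=p_j$ instead, and no basis needs to be stored.

The algorithm uses only values of $F$, $K$ and $L$, linear combinations, and inner products in $L^2$.

**Theorem 3.3.** *Assume* (3.9). *Let $F,K:V\to V^*$ be continuous monotone maps that send $\mathcal A$ into $\mathcal A$. Then every stage of* (3.11) *ends after finitely many steps, and the following hold.*

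(a) *If* (1.1) *has a solution $u\in V$ with $Fu\in V$, then $w^m$ converges strongly in $V\times V$ to a pair $(u^*,Fu^*)$ with $u^*+KFu^*=0$. Otherwise, $\|w^m\|_V\to\infty$.*

(b) *Suppose that $F,K$ are strongly monotone with respect to the $L^2$ norm. Let $(u^*,v^*)$ and $(v^*,-u^*)$ lie in the $L^2\times L^2$ closures of the graphs of $F|_{\mathcal A}$ and $K|_{\mathcal A}$, respectively. Then $w^m\to(u^*,v^*)$ in $L^2\times L^2$.*

*Proof.* The map $A:\mathcal V\to\mathcal V^*$ is continuous and monotone, and all vectors in (3.11) lie in $\mathcal A^2$. Put $A_m=A+B/m$.

**Step 1.** We show that stage $m$ ends. Suppose that it does not. In this step, constants may depend on the stage but not on $j$.

Let $E$ be the closure of $\bigcup_jE_j$ in $\mathcal V$. By Lemma 2.2(a), there is $\bar x\in E$ with
$$\langle A_m\bar x,y\rangle=0\qquad\text{for all }y\in E.\tag{3.12}$$
Put $s_j=\|x_j-\bar x\|_V$ and $\tau_j=\langle r_j,x_j-\bar x\rangle$. Since $x_j\in E_j$, we have $\tau_j\ge s_j^2/m$.

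By continuity, $A_m$ is bounded on a closed ball of some radius $\delta>0$ about $\bar x$. Monotonicity between $x_j$ and $\bar x+e$, where $\|e\|_V\le\delta$, gives
$$\langle r_j,e\rangle\le\tau_j+C(s_j+\delta).$$
Hence $\|r_j\|_*\le C(1+\tau_j)$. By (3.10), the numbers $1+\|p_j\|_V$ and $1+\|r_j\|_*$ are comparable. It follows that
$$\frac{\tau_j}{1+\|p_j\|_V}\ge\frac{c\,s_j^2}{m+s_j^2}.\tag{3.13}$$

Let $\bar x_j$ be the $V$-orthogonal projection of $\bar x$ onto $E_j$. Then $\bar x_j\to\bar x$, $\|q_j\|_V\le\|r_j\|_*$, and
$$(q_j,x_j-\bar x)_V=\langle r_j,x_j-\bar x_j\rangle\ge\tau_j-o(1)\,(1+\|p_j\|_V).\tag{3.14}$$
If $L$ is symmetric and $q_j=p_j$, take $E=\mathcal V$ instead. Then $(q_j,x_j-\bar x)_V\ge\tau_j-Cs_j/j$ and $s_j\le m\|r_j\|_*$, so the lower bound in (3.14) holds again.

Expanding $s_{j+1}^2$ and using (3.13) and (3.14), we find
$$s_{j+1}^2\le s_j^2-\frac1j\Big(\frac{c\,s_j^2}{m+s_j^2}-o(1)\Big).$$
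Fix $\eta>0$ and let $j$ be large. If $s_j^2\ge\eta$, then $s_j^2$ decreases by at least $c_\eta/j$ at the next step. Otherwise $s_{j+1}^2\le2\eta$. Since $\sum1/j=\infty$, we obtain $\limsup s_j^2\le2\eta$. Thus $x_j\to\bar x$.

By continuity and (3.10), $p_j\to\bar p=B^{-1}A_m\bar x$, and $\bar p\in E$. Now (3.12) gives
$$\|\bar p\|_V^2=\langle B\bar p,\bar p\rangle=\langle A_m\bar x,\bar p\rangle=0 .$$
So the stopping test is eventually met, a contradiction.

**Step 2.** We prove (a). The stopping test and (3.10) give
$$\|A_mw^m\|_*\le C/m^2,\tag{3.15}$$
with $C$ independent of $m$. Let $Z=A^{-1}(0)$. Along any subsequence that is bounded in $\mathcal V$, we have $Aw^m\to0$. By Lemma 2.2(a), every weak cluster point of such a subsequence lies in $Z$. In particular, $Z=\emptyset$ implies $\|w^m\|_V\to\infty$.

If $Z\ne\emptyset$, let $w^*\in Z$ be given by Lemma 2.2(b). From $\langle Aw^m,w^m-w^*\rangle\ge0$ and (3.15), we obtain
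$$\|w^m-w^*\|_V^2\le\frac Cm\|w^m-w^*\|_V-\langle Bw^*,w^m-w^*\rangle .$$
Hence $\{w^m\}$ is bounded. Its weak cluster points lie in $Z$, so the upper limit of the right-hand side is nonpositive. Therefore $w^m\to w^*$.

**Step 3.** We prove (b). For $\varphi\in\mathcal A^2$, strong monotonicity and (3.15) give
$$c\|w^m-\varphi\|^2+\frac1m\|w^m-\varphi\|_V^2\le\|A\varphi\|\,\|w^m-\varphi\|+\frac{C_\varphi}m\|w^m-\varphi\|_V .$$
It follows that
$$c\|w^m-\varphi\|^2\le\|A\varphi\|\,\|w^m-\varphi\|+\frac{C_\varphi^2}{4m},$$
and so $\limsup_m\|w^m-\varphi\|\le\|A\varphi\|/c$. By hypothesis, we can choose $\varphi$ with both $\|\varphi-(u^*,v^*)\|$ and $\|A\varphi\|$ arbitrarily small. □

*Remark 3.3.* On $\mathbb T^d$ with $V=H^k$, the hypotheses on $F$ and $K$ hold for every monotone operator
$$u\mapsto\mathcal F(x,u,Du,\dots,D^Nu)$$
with $\mathcal F$ real-analytic, as soon as $k>N+d/2$. There is no restriction on the order $N$ or on the growth of $\mathcal F$.

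## 4. Examples

The comparisons in this section are exact, and no numerical computation is involved.

*Example 4.1 (effect of the inertial term).* On $\mathbb T^3$, let $Fu=-\Delta u-g$ and $Kv=-\Delta v$, with $g$ and the starting points as in (3.6). The prototype parameters of [14] have $\xi_n=(n+1)^{-1/3}$. For them, (3.8) gives
$$\|(u_{n+2},v_{n+2})\|\ge\frac{(2n)!}{(4e)^n\,((n+2)!)^{1/3}}\to\infty .$$
By Remark 3.1, no other nonincreasing step sizes give convergence to the solution while the inertia stays away from $1$. With the parameters (3.2), the same algorithm converges strongly.

*Example 4.2 (two nonlinear differential operators).* On $\mathbb T^d$, let $g\in\mathcal A$ and
$$Fu=-\operatorname{div}\big((1+|\nabla u|^2)\nabla u\big)+\partial_1u-g,\qquad Kv=\Delta^2v+\partial_1^3v+e^v .$$
Both maps are monotone, and neither is a gradient. Take $L=-\Delta+\partial_1$, $k>4+d/2$ and $\lambda$ large. Since
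$$Lx=\tfrac16\big(8F(x)-F(2x)-7F(0)\big),$$
the only operators that Algorithm (3.11) has to evaluate are $F$ and $K$. It converges in $H^k\times H^k$ whenever a solution pair exists in that space.

*Example 4.3 (a Dirichlet problem without its Green's function).* Let $\Omega$ be the closed unit ball and $\omega=1-|x|^2$. Let $f(x,t)$ be real-analytic and nondecreasing in $t$. The problem
$$-\Delta U+f(x,U)=0\ \text{ in }\Omega,\qquad U=0\ \text{ on }\partial\Omega,$$
has a unique solution $U\in C^\infty(\Omega)$, by the barriers $\pm C\omega$ and Schauder theory. Set
$$Fu=4\omega\big(-\Delta(\omega u)+f(x,\omega u)\big)-u,\qquad K=I .$$
Hardy's inequality gives $4\|\nabla(\omega u)\|^2\ge\|u\|^2$, so $F$ is monotone. The smooth function $U/\omega$ solves (1.1).

Take the symmetric admissible operator $L=-\operatorname{div}((I-xx^{\mathsf T})\nabla)$. It multiplies the orthogonal polynomials of degree $n$ by $n(n+d)$. The Markov–Nikolskii inequalities then show that $C^\infty(\Omega)\subset V\subset C^2(\Omega)$ for large $k$, with the second inclusion continuous. By Theorem 3.3, the first components $u^m$ of $w^m$ satisfy $\omega u^m\to U$ in $C^2(\Omega)$.

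*Example 4.4 (limits of Theorem 3.2).* Both obstructions below are of a classical kind; compare [4]. Take $K=I$ and zero starting points.

First, analyticity cannot be replaced by smoothness. Let $Fu=-\Delta u-g$ on $\mathbb T^d$, where $g\ge0$ is smooth, nonzero and supported in a small ball. All iterates are supported in that ball, while the solution is positive everywhere.

Second, order two cannot be replaced by order four. On $\mathbb T^1$, let $Fu=u''''-g$ with $g=\sum_{\ell\ge1}e^{-\ell}\cos\ell x$. For any parameters, every iterate has the form $R(\partial^4)g$ with $R$ a polynomial. The solution corresponds to $R(t)=1/(1+t)$. Put
$$\phi=\sum_{\ell\ge1}\frac{(-1)^\ell\ell^5e^\ell}{\sinh\pi\ell}\cos\ell x\in L^2,\qquad\text{so that}\qquad 2\langle R(\partial^4)g,\phi\rangle=\sum_{\ell\ge1}\frac{(-1)^\ell\ell^5R(\ell^4)}{\sinh\pi\ell}.$$
The form $\zeta^5R(\zeta^4)\,d\zeta/(\sin\pi\zeta\,\sinh\pi\zeta)$ is invariant under $\zeta\mapsto i\zeta$. Its integrals over the squares with vertices $(N+\frac12)(\pm1\pm i)$ tend to zero. By the residue theorem, the last sum vanishes for polynomial $R$. For $R(t)=1/(1+t)$, it is a nonzero multiple of the residue at the simple pole $e^{i\pi/4}$. Hence the iterates stay at a positive distance from the solution.

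## 5. Table

Table 1 lists some consequences of Theorem 3.2. Negative values of $\beta_n$ are replaced by zero.

**Table 1.** Existence of nonincreasing step sizes and regularization parameters for which (1.3) solves all solvable admissible equations on $\mathbb T^d$, $d\ge3$, from analytic starting points.

| Inertia $\beta_n$ | Such parameters exist |
|---|---|
| zero, constant or decreasing | no |
| $1-(n+1)^{-s}$, $0<s<1$ | no |
| $1-(\log(n+1))^s/(n+1)$, $s>0$ | exactly when $s\le1$ |
| $1-\alpha/(n+1)$, $\alpha>0$ | exactly when $\alpha>1$ |
| $(n-1)/(n+2)$ | yes |

## 6. Conclusion

For admissible affine Hammerstein equations with analytic data, the inertial term decides whether Algorithm (1.3) can be made to converge. Within the monotone parameter classes considered here, conditions (i) and (ii) are sufficient, and they are necessary on tori of dimension at least three. The same recursion, used as an inner loop, yields a strongly convergent explicit method for nonlinear monotone analytic differential operators of any order, provided that a solution pair exists in $V\times V$.

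The results assume exact differentiation, and we prove no rate of convergence. We have not determined whether the unmodified Algorithm (1.3) can converge for general nonlinear differential operators, or whether nonmonotone step sizes can replace inertia.
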